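\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\nullsp}{Null}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Sparse Recovery over Totally Unimodular Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For general dictionaries, the sparsest solution of $Ax=y$ is hard even to approximate, and the guarantees for $\ell_1$-minimization require a nullspace condition. We study totally unimodular dictionaries, which include graph incidence matrices, and allow arbitrary signals. We give a randomized polynomial-time algorithm that finds a solution with $O(s\log 2s)$ nonzero entries whenever an $s$-sparse solution exists. The bound improves to $O(s)$ on every minor-closed class of such dictionaries that omits some cographic matroid. Under the Unique Games Conjecture, a constant factor is NP-hard on all other minor-closed classes. For a dictionary with $n$ columns, we also compute one solution that is within a factor $O(\log n)$ of optimal for all nondecreasing concave penalties at once, and we show that a solution within a factor $15$ always exists. The main tool extends probabilistic tree embeddings from graphs to all regular matroids, with an optimal logarithmic loss. Finally, we show that $\ell_0$- and $\ell_1$-minimization recover exactly the same supports over these dictionaries, and that a linear program estimates the support-dependent nullspace constant within a factor $O(\log n)$.
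\end{abstract}

\section{INTRODUCTION}

Sparse recovery seeks a simple explanation of linear measurements. Given a dictionary $A\in\R^{m\times n}$ and a vector $y$ in its range, the basic problem is
\begin{equation}\label{eq:l0}
\min_x\ \|x\|_0\quad\text{s.t.}\quad Ax=y .
\end{equation}
Unless NP has quasi-polynomial algorithms, \eqref{eq:l0} cannot be approximated in polynomial time within $2^{\log^{1-\varepsilon}n}$ \cite{AK}. One therefore often solves
\begin{equation}\label{eq:phi}
\min_x\ \sum_e\varphi(|x_e|)\quad\text{s.t.}\quad Ax=y
\end{equation}
for a concave penalty $\varphi$, such as $t^p$, $\log(1+t)$ or $\min\{t,\theta\}$. The choice $\varphi(t)=t$ gives a linear program. It recovers all $s$-sparse signals when the nullspace property of order $s$ holds \cite{FR}, but that property is NP-hard to verify \cite{TP}.

Zhao, Kaba, Vidal, Robinson and Mallada \cite{ZKVRM} proposed avoiding these worst-case barriers by restricting the dictionary. For the incidence matrix of a graph, they proved that $\ell_0$- and $\ell_1$-minimization both recover all $s$-sparse signals exactly when $s$ is below half the girth. They also characterized, in terms of cycles, the supports that $\ell_1$-minimization recovers; see also \cite{KZVRM}. Such results give no guarantee once the support violates the cycle condition, and they raise the question of how far beyond graphs the tractability extends.

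This paper addresses both issues for \emph{totally unimodular} (TU) dictionaries, whose square subdeterminants all lie in $\{0,\pm1\}$. Besides incidence matrices, this class contains interval matrices and the fundamental cycle matrices of graphs. For the latter, \eqref{eq:l0} asks for the fewest outliers in a set of pairwise difference measurements. Total unimodularity does not make \eqref{eq:l0} a linear program, because $y$ is arbitrary. The Steiner tree problem is already a special case.

The closest earlier results concern graphs. For incidence matrices, \eqref{eq:l0} has a $2$-approximation \cite{GW}. For cycle matrices, it yields to the partitioning methods developed for multicut \cite{GVY,KPR}. Tree embeddings give an $O(\log n)$-approximation for concave flow costs \cite{AA,FRT}, and R\"acke's theorem \cite{Ra} is their dual counterpart. For flows with a single sink, Goel and Post \cite{GP} found one tree that is near-optimal for all concave costs.

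Seymour's theorem \cite{Se} builds every TU matrix from the two graph families and one small exception. It has been used for exact decoding in special classes \cite{Ka}, for parameterized algorithms \cite{FGLS}, and for counting short circuits \cite{GV}. Using it for approximation meets an obstacle: the decomposition can be arbitrarily deep, and a direct recursion multiplies the losses of its levels. To our knowledge, no polylogarithmic approximation of \eqref{eq:l0} was known for all TU matrices.

Our contributions, for a TU dictionary, are the following. The algorithms are randomized and run in expected polynomial time on rational input.
\begin{enumerate}
\item We construct a list of linear decoders, independent of $y$, that increases any nondecreasing concave penalty of any signal by a factor $O(\log n)$ on average (Theorem~\ref{thm:dec}). This is optimal for linear decoders. We then merge their outputs into one solution that is $O(\log n)$-optimal for all these penalties. A $15$-optimal solution always exists (Theorem~\ref{thm:all}).

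\item We approximate \eqref{eq:l0} within a factor $O(\log 2s)$, where $s$ is the optimal sparsity, and within a constant when a fixed cographic minor is excluded (Theorem~\ref{thm:l0}). Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, this determines the minor-closed classes of TU dictionaries that admit a constant factor (Corollary~\ref{cor:dich}).

\item We show that the nullspace constant of a support is the same for all $\ell_p$ penalties with $0\le p\le1$, and that a linear program computes it within a factor $O(\log n)$ (Theorem~\ref{thm:supp}).
\end{enumerate}

Section~II collects the facts we use about unimodular matrices and graphs. Section~III contains the results and their proofs, and Section~IV concludes.

\section{PRELIMINARIES}

\subsection{Notation}
The columns of $A$ are $a_e$, for $1\le e\le n$, and $n\ge2$. We allow positive integer column weights $c_e$; the usual setting is $c\equiv1$. A \emph{penalty} is a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, possibly discontinuous at $0$. We write
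\[
\|x\|_\varphi=\sum_e c_e\varphi(|x_e|),\qquad \|x\|_1=\sum_e c_e|x_e|,\qquad \|x\|_0=\sum_{e:\,x_e\neq0}c_e .
\]
Penalties are subadditive, so $\|\cdot\|_\varphi$ obeys the triangle inequality. The $e$-th unit vector is $\mathbf 1_e$, and $t_+=\max\{t,0\}$.

A \emph{solution} is a vector $x$ with $Ax=y$, where $y\ne0$ lies in the range of $A$. \emph{Efficiently} means by a randomized algorithm that is always correct and takes expected polynomial time on rational input. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Unimodular families}
A \emph{circuit} of a finite family of vectors is a minimal dependent subfamily. The family is \emph{unimodular} if the dependency of each circuit can be scaled to have coefficients $\pm1$. We call the scaled dependency a \emph{circuit vector}. Up to a change of coordinates, these families are the columns of TU matrices, and their matroids are the regular matroids.

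To \emph{contract} a subfamily is to pass to the quotient by its span. Deletions and contractions preserve unimodularity, and their results are called \emph{minors}. Up to signs of its members, a family is \emph{graphic} if its nullspace is the nullspace of a graph incidence matrix, and \emph{cographic} if its nullspace is the row space of one. Both properties pass to minors. The cographic matroid of the complete graph $K_t$ is $M^*(K_t)$.

Let $\Lambda$ be the lattice of integer combinations of a unimodular family $(a_e)$. Given lengths $c_e\ge0$, put
\[
|u|=\min\Big\{\sum_e c_e|x_e| : \sum_e x_ea_e=u\Big\}.
\]
We use the following standard facts \cite{Sc}.
\begin{itemize}
\item[(U1)] Every null vector is a nonnegative combination of circuit vectors that agree with it in sign. For an integer null vector, the coefficients can be taken to be integers.
\item[(U2)] If $u\in\Lambda$, the minimum defining $|u|$ is attained at an integer $x$. A lattice vector in the span of a subfamily is an integer combination of that subfamily. The intersection of the nullspace with a box with integer bounds has integer vertices.
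\item[(U3)] For a nonzero member $z$ and numbers $w_e\ge0$, the minimum of $\sum_ew_e|q(a_e)|$ over linear functionals with $q(z)=1$ is attained at a functional that is integer on $\Lambda$.
\end{itemize}
These optimizers can be found by linear programming. By (U2), each lattice vector of a contraction lifts to a vector of $\Lambda$ of the same length.

\subsection{Decomposition}
A \emph{triangle} consists of three members $z_1,z_2,z_3$ that span a plane and satisfy $z_1+z_2+z_3=0$. We use Seymour's theorem in the following form.

\begin{prop}[\cite{Se,Tr,DK}]\label{prop:sey}
Let $A$ be TU. After an injective linear change of coordinates, one can efficiently extend its columns by further vectors, called \emph{markers}, to a unimodular family, and find a tree $\mathcal T$ with these properties.
\begin{enumerate}
\item Each node $v$ carries a subfamily $P_v$, called a \emph{piece}, which is graphic, cographic, or of rank at most $5$. Up to parallel members, its matroid is isomorphic to a minor of the matroid of $A$.
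\item Each column lies in exactly one piece. Each marker lies in exactly two pieces, which are adjacent. The markers shared across an edge $f$ form a set $Z_f$ that is empty, a single nonzero vector, or a triangle.
\item The spans of the pieces on the two sides of $f$ intersect exactly in $\spn Z_f$.
\end{enumerate}
\end{prop}

The decomposition into $1$-, $2$- and $3$-sums is due to Seymour, an algorithm is given by Truemper, and the arrangement along a tree is due to Dinitz and Kortsarz. To obtain the vector form, glue TU representations of the pieces along their shared members. This generalized parallel connection is unimodular \cite{Br}. Deleting the markers leaves $A$, up to coordinates and signs, since unimodular representations are unique in that sense \cite{Ox}.

It is convenient to add to each piece a copy of each of its markers, and to treat these copies as columns of a very large integer weight $\Gamma$. Our constructions will be too cheap to use them. The total number of columns remains polynomial in $n$.

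\begin{lemma}\label{lem:tri}
Let $Z$ be a single member or a triangle of a unimodular family.
\begin{enumerate}
\item[(a)] For every subfamily $S$, the space $\spn S\cap\spn Z$ is spanned by members of $Z$.
\item[(b)] For every circuit vector $\eta$, the vector $\sum_{z\in Z}\eta_zz$ is zero or a signed member of $Z$.
\item[(c)] Every $u\in\Lambda\cap\spn Z$ is a sum of signed members $z$ of $Z$, with repetitions, whose lengths $|z|$ add up to at most $|u|$. This also holds for the image of $Z$ in a contraction.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims are immediate in rank at most one, so let $Z$ be a triangle.

(a) Suppose the intersection is a line. After contracting $S$, the $z_i$ form a unimodular family of rank one, so each is $0$ or $\pm v$ for one vector $v$. As they sum to zero, one of them is zero. That member spans the line.

(b) This is clear unless the circuit contains exactly two members of $Z$, say $z_1$ and $z_2$. The span of its other members then meets $\spn Z$ in a line, which contains $\eta_{z_1}z_1+\eta_{z_2}z_2$. By (a), this vector is $\pm z_3$.

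(c) Write $u=\alpha z_1+\beta z_2$ with integers $\alpha,\beta$, and let $x$ be an integer vector attaining $|u|$. Add a fresh copy of $Z$ to the family and decompose the null vector $(x,-\alpha,-\beta,0)$ into circuit vectors by (U1). By (b), the $x$-part of each one represents zero or a signed member of $Z$. These parts sum to $x$ without cancellation, so their costs add up to $|u|$.
\end{proof}

\subsection{Graph theory}
\begin{prop}\label{prop:graph}
The following tasks can be done efficiently.
\begin{enumerate}
\item[(a)] \emph{(Prioritized tree embedding \cite{EFN}, refining \cite{FRT}.)} Given a metric $d$ on points $v_1,\dots,v_k$, sample a laminar family that contains the whole set and all singletons, with labels $\Delta(S)\ge\operatorname{diam}S$ that at least halve from parent to child. For all $i,j$, the expected label of the smallest set containing $v_i$ and $v_j$ is at most $C\log(2j)\,d(v_i,v_j)$.
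\item[(b)] \emph{(\cite{GW}.)} For an incidence matrix with nonnegative weights, solve \eqref{eq:l0} within a factor $2$.
\item[(c)] \emph{(\cite{KPR,FT}.)} Given a graph with no $K_t$ minor, edge weights $c$ and edge lengths $\xi$, partition the vertices into sets of diameter at most $1/4$, measured in the whole graph, so that the edges between different sets have weight at most $Ct^2\sum_ec_e\xi_e$.
\end{enumerate}
\end{prop}
Part (a) extends to pseudometrics by grouping points at distance zero under the label $0$. Part (b) is the constrained forest problem in which every vertex set $S$ with $\sum_{v\in S}y_v\ne0$ must be crossed.

\section{Main Results}

We answer three questions about a TU dictionary.
\begin{enumerate}
\item Can one solution be nearly optimal for every penalty, and can we find it?
\item How well can \eqref{eq:l0} be approximated in terms of the optimal sparsity, and when is a constant factor possible?
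\item Which supports can be recovered exactly, and how can this be certified?
\end{enumerate}

\subsection{Expansions of the Identity}
A tree embedding writes the identity map as a sum of terms, each of which reads the net measurement on one side of a cut and sends it along a path. The following definition keeps this structure without referring to vertices.

\begin{defn}
Give the columns \emph{loads} $w_e\ge0$. For a homomorphism $q:\Lambda\to\Z$, let $|q|_w=\sum_ew_e|q(a_e)|$. Let $T$ be a homomorphism from $\Lambda$ into the lattice $\Lambda'$ of a unimodular family with lengths. Its \emph{volume} is $\vol(T)=\sum_ew_e|Ta_e|$. An \emph{expansion} of $T$ is an identity
\[
T=\sum_ju_jq_j,\qquad u_j\in\Lambda',\quad q_j:\Lambda\to\Z,
\]
and its \emph{cost} is $\sum_j|u_j|\,|q_j|_w$.
\end{defn}

The cost of an expansion is at least the volume. We will prove a converse for the identity map, up to a logarithmic factor. We begin with projections of small rank.

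\begin{lemma}\label{lem:rank}
Let $T:\Lambda\to\Lambda'$ be as above, and let $Z$ be a subfamily of rank $k$ of the target family. One can efficiently find vectors $u_i\in\Lambda'\cap\spn Z$ and homomorphisms $q_i:\Lambda'\to\Z$ such that $\Theta=\sum_{i=1}^ku_iq_i$ fixes $Z$ and
\[
\sum_i|u_i|\,|q_iT|_w\le(2^k-1)\vol(T).
\]
In particular, if $T$ maps into $\spn Z$, it has an expansion of cost at most $(2^k-1)\vol(T)$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Otherwise fix a nonzero $z\in Z$, and denote the target members and their lengths by $a'_f$ and $c'_f$.

Let $k=1$. Choose a shortest representation $p_e$ of each $Ta_e$ and put $w'_f=\sum_ew_e|p_e(f)|$, so that $\sum_fw'_fc'_f=\vol(T)$. If $|z|>0$, duality gives a real functional $q_0$ with $q_0(z)=1$ and $|q_0(a'_f)|\le c'_f/|z|$. By (U3), there is an integer functional $q$ with $q(z)=1$ and
\[
|qT|_w\le\sum_fw'_f|q(a'_f)|\le\vol(T)/|z| .
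\]
Take $\Theta=zq$. If $|z|=0$, any integer $q$ with $q(z)=1$ will do.

For $k>1$, contract $z$, which does not increase the volume, and apply induction. Lift the resulting vectors without changing their lengths. This gives a map $S=\sum_{i<k}u_iq_i$ with $\sum_{i<k}|u_i||q_iT|_w\le(2^{k-1}-1)\vol(T)$, such that $I-S$ maps $Z$ into multiples of $z$. Now $\vol((I-S)T)\le2^{k-1}\vol(T)$. Apply the case $k=1$ to $(I-S)T$ and $\{z\}$ to get $q$. Then $\Theta=S+zq(I-S)$ fixes $Z$ and satisfies the bound.
\end{proof}

Next we treat a single piece. The priorities $\pi_f$ below will make the logarithmic losses of different pieces telescope.

\begin{lemma}\label{lem:piece}
Let $P=(a_f)$ be a unimodular family that is graphic, cographic, or of rank at most $5$. Give it lengths $\ell_f\ge0$, loads $\omega_f\ge0$, and numbers $\pi_f>0$ with $\sum_f\pi_f\le1$. One can efficiently find an expansion of the identity of its lattice with cost at most
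\[
C\sum_f\ell_f\omega_f\big(1+\log(1/\pi_f)\big).
\]
\end{lemma}
\begin{proof}
Rank at most $5$ is covered by Lemma~\ref{lem:rank}.

Let $P$ be graphic. We may treat each connected component separately. List the vertices by scanning the edges in order of decreasing $\pi_f$, so that the ends of $f$ have index at most $2/\pi_f$. Apply Proposition~\ref{prop:graph}(a) to the shortest-path distance, and choose a vertex $r(S)$ in each set $S$. For a set $S$ with parent $S'$, let
\[
u_S=\mathbf 1_{r(S)}-\mathbf 1_{r(S')},\qquad q_S(y)=\sum_{v\in S}y_v .
\]
Then $\sum_Su_Sq_S(y)=y$ whenever the entries of $y$ sum to zero, and $|u_S|\le\Delta(S')$. The sets that separate the ends of $f$ form two chains below the smallest set $S_f$ containing both ends. Hence $\sum_S|u_S||q_S(a_f)|\le4\Delta(S_f)$, and the expected cost obeys the bound. We resample until the cost is at most twice that bound.

For cographic $P$ we exchange lengths and loads, in the spirit of \cite{Ra,AF}. Let $B$ be an incidence matrix whose row space is the nullspace of $P$. Apply the graphic case to $B$ with lengths $\omega$ and loads $\ell$. By (U2), the result can be written as an integer matrix $M=\sum_jp_jr_j^\top$ with $BM=B$. Here each $r_j$ lies in the row space of $B$, and the cost is
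\[
K=\sum_j\Big(\sum_g\omega_g|p_j(g)|\Big)\Big(\sum_f\ell_f|r_j(f)|\Big).
\]
Column $f$ of $I-M$ lies in $\nullsp(B)$, which is the row space of $P$. So it defines an integer functional by $q_f(a_g)=(I-M)_{gf}$. The rows of $M$ are null vectors of $P$, which gives $\sum_fa_fq_f(a_g)=a_g$. Thus $\sum_fa_fq_f$ is an expansion of the identity, and its cost is at most $\sum_f\ell_f\omega_f+K$.
\end{proof}

\begin{thm}\label{thm:exp}
Let $A$ be TU, with weights $c$ and positive loads $w$. One can efficiently find an expansion of the identity of $\Lambda$ with cost at most $C\log n\sum_ec_ew_e$.
\end{thm}
\begin{proof}
Take the decomposition of Proposition~\ref{prop:sey} and give the added copies load zero. We choose projections separately at all levels of a hierarchy and expand their differences. In this way the losses are added and never multiplied across levels.

\emph{Step 1: regions.} A \emph{region} is a subtree $U$ of $\mathcal T$ with at most two \emph{boundary edges}, that is, edges leaving it. We choose its \emph{center} as follows. If $U$ has at most one boundary edge, take a centroid. Otherwise, consider the path in $U$ between the two boundary edges and take its node nearest to a centroid.

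Deleting the center leaves regions $U_1,U_2,\dots$, the \emph{children} of $U$. Each child has at most half the nodes of $U$ or has only one boundary edge. Starting from $\mathcal T$, we obtain a hierarchy of depth $O(\log n)$. This is a standard way to balance a tree; compare \cite{BH}.

Let $E_U$ be the set of columns in the pieces of $U$, and put $n_U=|E_U|$ and $V_U=\sum_{e\in E_U}c_ew_e$. Let $Z_U$ be the set of markers on the boundary edges. It has rank at most $4$. By property 3 of Proposition~\ref{prop:sey}, the span of $E_U$ meets the span of the other columns in $\spn Z_U$.

\emph{Step 2: a telescoping sum.} Apply Lemma~\ref{lem:rank} to the identity and $Z_U$, with the loads restricted to $E_U$. This gives a map $\Theta_U$ into $\spn Z_U$ that fixes $Z_U$ and satisfies
\begin{equation}\label{eq:theta}
\sum_{e\in E_U}w_e|\Theta_Ua_e|\le15V_U .
\end{equation}
Define $R_Ua_e=a_e-\Theta_Ua_e$ for $e\in E_U$, and $R_Ua_e=0$ otherwise. This is a well-defined homomorphism, because both rules give zero on $\spn Z_U$. We have $\vol(R_U)\le16V_U$ and $R_{\mathcal T}=I$. Setting $T_U=R_U-\sum_iR_{U_i}$, we obtain
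\begin{equation}\label{eq:tele}
I=\sum_UT_U,\qquad \vol(T_U)\le32V_U .
\end{equation}

\emph{Step 3: expanding $T_U$ modulo the boundary.} Let $P$ be the piece at the center of $U$, and let $Y_i$ be the set of markers between the center and $U_i$. Bars denote images after contracting $Z_U$.

We first check that $\bar P$ is a contraction of $P$. Distinct boundary edges $f$ are reached from the center through distinct edges $f'$, where possibly $f'=f$. Suppose that a sum of vectors $u_f\in\spn Z_f$ lies in $\spn P$. By property 3, each $u_f$ lies in $\spn Z_f\cap\spn Z_{f'}$. By Lemma~\ref{lem:tri}(a), this space is spanned by markers of $P$. Hence $\spn P\cap\spn Z_U$ is spanned by members of $P$, and Lemma~\ref{lem:piece} applies to $\bar P$. We drop from $\bar P$ any markers in $Z_U$, since they have become zero.

By definition,
\[
\bar T_Ua_e=\begin{cases}
\bar a_e,& e\text{ is a column of }P,\\
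\overline{\Theta_{U_i}a_e},& e\in E_{U_i},\\
0,& e\notin E_U.
\end{cases}
\]
Since $Z_{U_i}\subseteq Z_U\cup Y_i$, the middle vector lies in $\spn\bar Y_i$. By Lemma~\ref{lem:tri}(c), it is a sum of signed members of $\bar Y_i$ of total length at most $|\Theta_{U_i}a_e|$. We have now represented every $\bar T_Ua_e$ by members of $\bar P$.

For $f\in\bar P$, let $\ell_f=|\bar a_f|$. Let $\omega_f$ count the uses of $f$ in these representations, where a use for column $e$ counts $w_e$. Then $\ell_e\omega_e\le c_ew_e$ for each column $e$ of $P$, and \eqref{eq:theta} gives $\sum_{f\in Y_i}\ell_f\omega_f\le15V_{U_i}$. Take $\pi_e=1/n_U$ for the columns of $P$, and $\pi_f=n_{U_i}/(3n_U)$ for $f\in Y_i$.

Compose the expansion from Lemma~\ref{lem:piece} with $\bar T_U$. Every functional $q$ on the lattice of $\bar P$ satisfies $|q\bar T_U|_w\le|q|_\omega$. So we get an expansion of $\bar T_U$ of cost at most
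\[
K_U=C\sum_iV_{U_i}\Big(1+\log\frac{n_U}{n_{U_i}}\Big)+C\sum_{e\text{ column of }P}c_ew_e(1+\log n_U).
\]

\emph{Step 4: lifting and summing.} Lift the vectors of this expansion to $\Lambda$ without changing their lengths. This gives a map $S_U$ with an expansion of cost at most $K_U$. The difference $T_U-S_U$ maps into $\spn Z_U$ and has volume at most $32V_U+K_U$. By Lemma~\ref{lem:rank}, $T_U$ therefore has an expansion of cost at most $16K_U+480V_U$.

Now sum over $U$ in \eqref{eq:tele}. The regions containing a column $e$ form a chain of length $O(\log n)$, and the terms $\log(n_U/n_{U_i})$ telescope along this chain. Thus $e$ is charged $O(\log n)\,c_ew_e$ in total.

Finally, discard the terms whose functional vanishes on the original columns. Each remaining term has $|q_j|_w$ at least the smallest original load. If $\Gamma$ exceeds the cost bound divided by this load, a shortest integer representation of $u_j$ uses no added copy.
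\end{proof}

\subsection{Polynomial Time Guarantees for All Concave Penalties}
A \emph{linear decoder} is a matrix $D$ with $ADA=A$. Thus $Dy$ is a solution for every $y$ in the range of $A$.

\begin{thm}\label{thm:dec}
For every TU matrix $A$ and weights $c$, one can efficiently find linear decoders $D_1,\dots,D_N$, with $N=\lceil n\ln n\rceil$, such that
\[
\frac1N\sum_{k=1}^N\|D_kAx\|_\varphi\le C\log n\,\|x\|_\varphi
\]
for every signal $x$ and every penalty $\varphi$.
\end{thm}
\begin{proof}
Given an expansion $I=\sum_ju_jq_j$, choose integer vectors $p_j$ with $Ap_j=u_j$ and $\|p_j\|_1=|u_j|$. Extend the $q_j$ linearly to $\R^m$ and put $Dy=\sum_jq_j(y)p_j$. This is a linear decoder. Since $p_j$ and $q_j(a_e)$ are integral, subadditivity gives
\begin{equation}\label{eq:stretch}
\|DAx\|_\varphi\le\sum_j|u_j|\,\varphi(|q_j(Ax)|)\le\sum_e\sigma_e\,c_e\varphi(|x_e|),
\qquad \sigma_e=\frac1{c_e}\sum_j|u_j||q_j(a_e)| .
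\end{equation}

We control every $\sigma_e$ on average by multiplicative weights, as in \cite{Ra}. Let $\alpha=O(\log n)$ be the factor in Theorem~\ref{thm:exp}, and start with $\rho_e=1$. In each round, apply that theorem with $c_ew_e=\rho_e/\sum_f\rho_f+1/n$. Then $\sum_ec_ew_e\sigma_e\le2\alpha$, so $\sigma_e\le2\alpha n$. Multiply $\rho_e$ by $1+\sigma_e/(2\alpha n)$.

The sum of the $\rho_e$ grows by a factor of at most $1+1/n$ per round. Since $1+t\ge2^t$ on $[0,1]$, the sum of $\sigma_e$ over $N$ rounds is at most
\[
2\alpha n\log_2\big(n\exp(N/n)\big)\le6\alpha N .
\]
Averaging \eqref{eq:stretch} over the rounds proves the claim.
\end{proof}

\begin{remark}
The factor $\log n$ in Theorems~\ref{thm:exp} and~\ref{thm:dec} is optimal. Take a $4$-regular graph with $n$ edges and girth $g=\Omega(\log n)$ \cite{ES}. For any linear decoder, the edges with $DA\mathbf 1_e=\mathbf 1_e$ form a forest, so there are fewer than $n/2$ of them. Every other edge has $\|DA\mathbf 1_e\|_0\ge g-1$. Hence any list of linear decoders loses $\Omega(\log n)$ on some $1$-sparse signal.
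\end{remark}

The best decoder in the list may depend on the penalty. Exact minimizers for different penalties can also be very different.

\begin{exm}
Join a source to each of $k$ terminals by a private path with $k$ edges. Add another path with $k$ edges from the source to a hub that is adjacent to all terminals. Let $y$ require one unit at each terminal. The $\ell_1$-minimizer uses the private paths and has $k^2$ nonzero entries. The solution through the hub has $2k$. So $\ell_1$-minimization can lose a factor of order $\sqrt n$ in sparsity.
\end{exm}

Integrality nevertheless lets us combine the advantages of two solutions.

\begin{lemma}\label{lem:bal}
Let $A$ be TU and $Ax^0=Ax^1$, with $\|x^0\|_0\le a$ and $\|x^1\|_1\le b$ for some $a,b>0$. One can efficiently find $x$ with $Ax=Ax^0$, $\|x\|_0\le5a/2$ and $\|x\|_1\le2b$.
\end{lemma}
\begin{proof}
Put $\theta=b/a$. Round each entry of $x^0$ to a nearest multiple of $\theta$, obtaining $\tilde x$, and let $r=x^0-\tilde x$. Then $\|r\|_0\le a$ and $\|r\|_1\le b/2$. We have $A\tilde x=A(x^1-r)\in\theta\Lambda$. By (U2), this vector equals $Ax'$ for some $x'\in\theta\Z^n$ with $\|x'\|_1\le3b/2$. Hence $\|x'\|_0\le\|x'\|_1/\theta\le3a/2$, and $x=r+x'$ works.
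\end{proof}

The next proof uses the geometric layering of Goel and Post \cite{GP}, with Lemma~\ref{lem:bal} in place of their approximate shortest-path trees. The same idea underlies $K$-divisibility in interpolation theory \cite{BK}.

\begin{thm}\label{thm:all}
Let $A$ be TU. One can efficiently find a solution $\hat x$ such that
\[
\|\hat x\|_\varphi\le C\log n\,\|x\|_\varphi\quad\text{for every solution $x$ and every penalty $\varphi$.}
\]
There also exists a solution for which this holds with $15$ in place of $C\log n$.
\end{thm}
\begin{proof}
Let $K_\theta(x)=\sum_ec_e\min\{|x_e|,\theta\}$. On any finite set of arguments, a penalty agrees with a nonnegative combination of functions $\min\{t,\theta\}$, by linear interpolation. So it suffices to treat the $K_\theta$. We show how to merge any finite list $\mathcal L$ of solutions, in time polynomial in its size, into a solution $\hat x$ with
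\begin{equation}\label{eq:merge}
K_\theta(\hat x)\le15\min_{x\in\mathcal L}K_\theta(x)\qquad\text{for all }\theta>0 .
\end{equation}

For each $x\in\mathcal L$ and $0\le k\le n$, write $x=h+r$, where $h$ keeps the $k$ entries of largest magnitude. Then $K_\theta(x)$ is the minimum of $\theta\|h\|_0+\|r\|_1$ over these splits. Round the nonzero coordinates of each pair $(\|h\|_0,\|r\|_1)$ up to powers of two. Among the pairs from the whole list, keep one copy of each coordinatewise minimal pair.

Order the remaining pairs as $(s_0,b_0),\dots,(s_J,b_J)$, with splits $h_i+r_i$. Then $b_0=0$, $s_J=0$, $s_{i+1}\le s_i/2$ and $b_i\le b_{i+1}/2$. For $i<J$ we have
\[
A(h_i-h_{i+1})=A(r_{i+1}-r_i),\qquad \|h_i-h_{i+1}\|_0\le\tfrac32s_i,\qquad\|r_{i+1}-r_i\|_1\le\tfrac32b_{i+1}.
\]
Lemma~\ref{lem:bal} gives $x_i$ with the same image, $\|x_i\|_0\le\frac{15}4s_i$ and $\|x_i\|_1\le3b_{i+1}$. Put $\hat x=\sum_{i<J}x_i$. Then $A\hat x=Ah_0-Ah_J=y$, and for every $j$,
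\[
K_\theta(\hat x)\le\theta\sum_{i\ge j}\|x_i\|_0+\sum_{i<j}\|x_i\|_1\le\tfrac{15}2\theta s_j+6b_j .
\]
The rounding lost at most a factor $2$, so \eqref{eq:merge} follows.

For the algorithm, take $\mathcal L=\{D_ky\}$ from Theorem~\ref{thm:dec}. For existence, let $\mathcal L$ contain, for each set $F$ of columns, a solution minimizing $\sum_{e\notin F}c_e|x_e|$. This list contains a minimizer of every $K_\theta$.
\end{proof}

For sparsity, the guarantee survives a perturbation of bounded rank. This covers, for instance, a graph observed through its incidence matrix and a few arbitrary additional measurements.

\begin{cor}\label{cor:pert}
Fix $k$. Suppose a dictionary is given as $B=A+UV^\top$, where $A$ is TU and $U,V$ have $k$ columns. Then a sparsest solution of $Bx=y$ can be efficiently approximated within a factor $O(\log n)$.
\end{cor}
\begin{proof}
Let $x$ be optimal, with support $S$. Applying Theorem~\ref{thm:dec} to the vectors $\mathbf 1_e$ shows that some decoder $D$ in the list, with $M=DA$, has $\sum_{e\in S}\|M\mathbf 1_e\|_0\le C\log n\,\|x\|_0$.

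The vector $V^\top(I-M)x\in\R^k$ equals $V^\top(I-M)x'$ for some $x'$ supported on a set $S'\subseteq S$ with $|S'|\le k$. Put $\tilde x=Mx+(I-M)x'$. Then $A\tilde x=Ax$ and $V^\top\tilde x=V^\top x$, so $B\tilde x=y$. Also $\|\tilde x\|_0\le(1+C\log n)\|x\|_0$.

Since $Mx=Dy-DUV^\top x$, the vector $\tilde x$ lies in the span of $Dy$, the columns of $DU$, and the vectors $(I-M)\mathbf 1_e$ for $e\in S'$. Try all $D$ and $S'$. Each such subspace has dimension at most $2k+1$, so its sparsest solution can be found by trying all sets of at most $2k+1$ coordinates to set to zero.
\end{proof}

\subsection{Guarantees that Do Not Depend on the Size of the Dictionary}
For \eqref{eq:l0}, a nonlinear algorithm removes the dependence on $n$. We first treat a single piece, adapting the region-growing method of \cite{GVY}.

\begin{lemma}\label{lem:l0piece}
Consider \eqref{eq:l0}, with nonnegative integer weights and optimum $s$, over a unimodular family that is graphic, cographic, or of rank at most $5$. Suppose the family has no $M^*(K_t)$ minor. Then the problem can be efficiently solved within a factor $C\min\{\log(2+s),t^2\}$.
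\end{lemma}
\begin{proof}
Use enumeration in rank at most $5$, and Proposition~\ref{prop:graph}(b) in the graphic case.

In the cographic case, fix a solution $x^0$. The solutions are obtained by adding differences of vertex potentials to $x^0$, in a graph with no $K_t$ minor. Delete the edges of weight zero, which may be used freely. Call a cycle \emph{unbalanced} if the signed sum of $x^0$ around it is nonzero. The support of every solution meets every unbalanced cycle, so
\[
\tau=\min\Big\{\sum_ec_e\xi_e:\ \xi\ge0,\ \text{every unbalanced cycle has $\xi$-length at least }1\Big\}\le s .
\]
This linear program has an efficient separation oracle. Indeed, a cycle through $r$ is a signed sum of fundamental cycles of a shortest-path tree rooted at $r$, and none of these is longer than the cycle itself. So it suffices to inspect those fundamental cycles for every $r$.

Let $\xi$ be optimal. We partition the vertices into sets that each lie within distance $1/4$ of a vertex. Proposition~\ref{prop:graph}(c) does so by cutting weight at most $Ct^2\tau$.

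Alternatively, pick a vertex of the remaining graph. Let $b(\rho)$ be the weight of the edges leaving its ball of radius $\rho$, and let $F(\rho)=\int_0^\rho b$. If $b(\rho)=0$ for some $\rho\le1/4$, remove that ball. Otherwise $b\ge1$ on $[0,1/4]$, so $F(1/8)\ge1/8$, while $F(1/4)\le\tau$. Some $\rho\in[1/8,1/4]$ then has $b(\rho)\le8\ln(8\tau+8)F(\rho)$; remove that ball. Repeat until no vertex remains. The values $F(\rho)$ sum to at most $\tau$, so the total weight cut is $O(\tau\log(2+\tau))$.

Take the better partition. On a set within distance $1/4$ of $r$, use the potential that cancels $x^0$ along shortest paths from $r$. An edge inside the set with $\xi_e<1/4$ closes a walk of length less than $1$ with these paths, so its entry becomes zero. The edges with $\xi_e\ge1/4$ have weight at most $4\tau$. If $t$ is not given, we try all values.
\end{proof}

We now combine the pieces. Root $\mathcal T$, and let $Z_v$ be the set of markers between $v$ and its parent, with $Z_v=\emptyset$ at the root. Put $Q_v=P_v\setminus Z_v$. This family is partitioned into \emph{ports}: the single columns of $P_v$, and the sets $Z_{v'}$ of the children $v'$ of $v$.

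Algorithm~\ref{alg} assigns weights to the markers from the leaves upward. Each piece discounts the weights that it passes to its parent by a multiple of its own expenditure. The discount absorbs the error of its approximate solution, so that the parent does not pay for this error again.

\begin{algorithm}[ht]
\caption{A sparse solution of a totally unimodular system.}\label{alg}
\begin{algorithmic}[1]
\State Compute the rooted decomposition and any solution $x^0$.
\For{each node $v$, from the leaves upward}
\State Set $y_v=\sum_{e\text{ column of }P_v}x^0_ea_e+\sum_{v'\text{ child of }v}o_{v'}$.
\State Apply Lemma~\ref{lem:l0piece} to $P_v$ with $Z_v$ contracted, to get $S_v\subseteq Q_v$ with $y_v\in\spn(S_v\cup Z_v)$.
\State Let $g_v=c(S_v)$, and write $y_v=h_v+o_v$ with $h_v\in\spn S_v$ and $o_v\in\spn Z_v$.
\State For $z\in Z_v$, find a cheapest $L_z\subseteq Q_v$ spanning $z$. Set $\ell(z)=c(L_z)$ and $c(z)=(\ell(z)-2g_v)_+$.
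\State If $Z_v$ is a triangle and one $c(z)$ exceeds the sum of the other two, lower it to that sum.
\EndFor
\State From the root downward, let $F_v$ be the union of $S_v$ and the sets $L_z$ for $z\in Z_v\cap F_{\mathrm{parent}(v)}$.
\State \Return a solution supported on the columns in $\bigcup_vF_v$.
\end{algorithmic}
\end{algorithm}

Each $L_z$ exists because $Q_v$ contains a copy of $z$. Minimal representations of a member have coefficients $\pm1$, so $\ell(z)$ is also the least $\ell_1$ cost of representing $z$ over $Q_v$. It is therefore computable by linear programming and obeys the triangle inequality. All weights remain integers.

Let $Z$ be empty, a single vector, or a triangle, with weights $c$ that obey the triangle inequality. For $u\in\spn Z$ define
\[
N_c(u)=\begin{cases}0,&u=0,\\ c(z),&u\text{ is a nonzero multiple of }z\in Z,\\ \tfrac12c(Z),&\text{otherwise.}\end{cases}
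\]
For a triangle, $N_c(u)$ is the sum of the nonnegative numbers $\frac12c(Z)-c(z_i)$ over those $i$ with $u\notin\R z_i$. Hence $N_c$ is subadditive. Also, $u$ is spanned by members of $Z$ of total weight at most $2N_c(u)$. The factor $\frac12$ is what makes the next inequality lossless.

\begin{lemma}\label{lem:port}
Let $u\in\spn Z_v$, and suppose $u=\sum_pu_p$, where $p$ ranges over the ports of $v$ and $u_p\in\spn p$. Then $N_\ell(u)\le\sum_pN_c(u_p)$.
\end{lemma}
\begin{proof}
Assume $u\neq0$. From each port select nothing if $u_p=0$, the member parallel to $u_p$ if there is one, and the whole triangle otherwise. Let $B$ be a maximal independent subfamily of the selected members. Then $u\in\spn B$.

For $z\in Z_v\cap\spn B$, express $z$ in terms of $B$, and let $\rho_p(z)$ be the part coming from port $p$. By Lemma~\ref{lem:tri}(b), it is zero or a signed member of $p$, and that member was selected. Thus
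\[
\ell(z)\le\sum_pN_c(\rho_p(z)),\qquad N_c(\rho_p(z))\le N_c(u_p).
\]
This proves the lemma when $u$ is a multiple of a marker.

Otherwise $Z_v=\{z_1,z_2,z_3\}$ lies in $\spn B$, by Lemma~\ref{lem:tri}(a). For each port, the three vectors $\rho_p(z_i)$ sum to zero. So they are all zero, or one is zero and the others are opposite, or they are the three members of a fully selected triangle up to sign. In each case $\sum_iN_c(\rho_p(z_i))\le2N_c(u_p)$. Summing over the ports gives $\frac12\sum_i\ell(z_i)\le\sum_pN_c(u_p)$.
\end{proof}

\begin{thm}\label{thm:l0}
Let $A$ be TU, let $s=\min\{\|x\|_0:Ax=y\}$, and let $t\ge4$ be any integer such that $A$ has no $M^*(K_t)$ minor. Algorithm~\ref{alg} efficiently returns a solution with
\[
\|\hat x\|_0\le C\,s\,\min\{\log 2s,\ t^2\}.
\]
\end{thm}
\begin{proof}
Lines 6 and 7 ensure that, for $z\in Z_v$ and $u\in\spn Z_v$,
\begin{equation}\label{eq:disc}
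\ell(z)\le c(z)+4g_v,\qquad N_c(u)\le\big(N_\ell(u)-2g_v\big)_+ .
\end{equation}
The first inequality follows from the triangle inequality for $\ell$. The second is clear for multiples of markers. For other $u$, if $c(Z_v)>0$ then at least two markers have positive weight, and each of them was discounted by at least $2g_v$.

\emph{The cost of the output.} We have $y=\sum_vh_v$, so the sets $S_v$ together span $y$. By induction from the leaves, every marker in some $F_v$ is spanned by the returned columns. Hence the last line can be carried out. By \eqref{eq:disc} and $|Z_v|\le3$,
\[
c(F_v)\le13g_v+c\big(Z_v\cap F_{\mathrm{parent}(v)}\big).
\]
When we sum over $v$, the marker weights cancel, and we get
\begin{equation}\label{eq:up}
\|\hat x\|_0\le13\sum_vg_v .
\end{equation}

\emph{A lower bound on $s$.} Let $x$ be optimal, and let $E_v$ be the set of columns in the subtree rooted at $v$. Define
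\[
d_v=o_v+\sum_{e\in E_v}(x_e-x_e^0)a_e .
\]
Since $x-x^0$ is a null vector, $d_v\in\spn Z_v$. The definitions of $y_v$ and $h_v$ give
\begin{equation}\label{eq:rec}
d_v+h_v=\sum_{e\text{ column of }P_v}x_ea_e+\sum_{v'\text{ child of }v}d_{v'} .
\end{equation}
The right side has one term for each port. Let $G_v$ be the sum of the values of $N_c$ on these terms. Then
\begin{equation}\label{eq:sum}
s=\sum_v\big(G_v-N_c(d_v)\big).
\end{equation}

Subtract from \eqref{eq:rec} a representation of $h_v$ on $S_v$. Subadditivity and Lemma~\ref{lem:port} give $N_\ell(d_v)\le G_v+g_v$. By \eqref{eq:disc}, $N_c(d_v)\le(G_v-g_v)_+$, that is,
\begin{equation}\label{eq:gain}
G_v-N_c(d_v)\ge\min\{G_v,g_v\}.
\end{equation}
In particular $N_c(d_v)\le G_v$. By induction, $G_v$ is at most the weight of $\supp x\cap E_v$, and so $G_v\le s$.

By \eqref{eq:rec}, the problem solved in line 4 has a solution of weight at most $2G_v\le2s$. That problem has no $M^*(K_t)$ minor, by property 1 of Proposition~\ref{prop:sey} and because $M^*(K_t)$ has no parallel members. Lemma~\ref{lem:l0piece} thus gives $g_v\le2\alpha G_v$, where $1\le\alpha=O(\min\{\log2s,t^2\})$. Now \eqref{eq:sum} and \eqref{eq:gain} yield $\sum_vg_v\le2\alpha s$, and \eqref{eq:up} gives $\|\hat x\|_0\le26\alpha s$. If $\Gamma$ exceeds this bound, no added copy is used.
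\end{proof}

\begin{cor}\label{cor:dich}
Let $\mathcal M$ be a minor-closed class of regular matroids, and consider \eqref{eq:l0} for the TU matrices whose matroid lies in $\mathcal M$.
\begin{enumerate}
\item If $\mathcal M$ omits some cographic matroid, the problem can be efficiently approximated within a constant that depends only on $\mathcal M$.
\item Otherwise, assuming the Unique Games Conjecture, it is NP-hard to approximate within any constant.
\end{enumerate}
\end{cor}
\begin{proof}
Every cographic matroid is a minor of some $M^*(K_t)$, so the first claim follows from Theorem~\ref{thm:l0}.

The second follows from a theorem of O'Donnell, Wu and Zhou \cite{OWZ} on systems of equations $\pi_i-\pi_j=\delta_{ij}$. Under the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to distinguish systems in which a fraction $1-\varepsilon$ can be satisfied from those in which no real assignment satisfies more than a fraction $\varepsilon$. Weights can be removed by rounding them and repeating equations. Let $A$ be a fundamental cycle matrix of the graph of the system, and put $y=A\delta$. Then $A$ is TU and cographic, and the optimum of \eqref{eq:l0} is the least number of violated equations.
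\end{proof}

\subsection{Exact Recovery of a Given Support}
For a set $S$ of columns, let $x_S$ be the restriction of $x$ to $S$, and define
\[
\gamma(S)=\max_{H\text{ circuit}}\frac{c(H\cap S)}{c(H\setminus S)} .
\]
We set $\gamma(S)=0$ if there are no circuits, and $\gamma(S)=\infty$ if $S$ contains one. Let $\varphi_p(t)=t^p$ for $t>0$, with $\varphi_p(0)=0$.

For independent $S$, let $\hat\gamma(S)$ be the least operator norm, with respect to $\|\cdot\|_1$, of a matrix $Q$ such that $\eta_S=Q\eta_{S^c}$ for all $\eta\in\nullsp(A)$. This is the value of a linear program. It is a support-dependent form of the certificates of Juditsky and Nemirovski \cite{JN}.

\begin{thm}\label{thm:supp}
Let $A$ be TU and $0\le p\le1$.
\begin{enumerate}
\item[(a)] If $S$ is independent, then $\gamma(S)$ is the least constant $\gamma\ge0$ such that $\|\eta_S\|_{\varphi_p}\le\gamma\|\eta_{S^c}\|_{\varphi_p}$ for all $\eta\in\nullsp(A)$.
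\item[(b)] Every signal supported in $S$ is the unique minimizer of $\|\cdot\|_{\varphi_p}$ for its measurements if and only if $\gamma(S)<1$.
\item[(c)] If $S$ is independent, then $\gamma(S)\le\hat\gamma(S)\le C\log n\,\gamma(S)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Circuit vectors show that no smaller constant works. For $p=1$, the inequality follows from (U1).

Let $p<1$, $\eta\in\nullsp(A)$ and $\lambda>0$. By (U2), $\lambda\eta$ is the mean of a random integer null vector $\zeta$ with $\lfloor\lambda\eta\rfloor\le\zeta\le\lceil\lambda\eta\rceil$. For an independent copy $\zeta'$ we have $\mathbb E|\zeta_e-\zeta'_e|=\psi(\lambda\eta_e)$, where $\psi(t)=2\{t\}(1-\{t\})$ and $\{t\}$ is the fractional part. The case $p=1$, applied to $\zeta-\zeta'$, gives
\[
\sum_{e\in S}c_e\psi(\lambda\eta_e)\le\gamma(S)\sum_{e\notin S}c_e\psi(\lambda\eta_e).
\]
For $0<p<1$, integrate against $\lambda^{-1-p}\,d\lambda$. This turns $\psi(\lambda\eta_e)$ into a fixed finite positive multiple of $|\eta_e|^p$. For $p=0$, average over $\lambda\in[0,L]$ and let $L\to\infty$. The average tends to $1/3$ whenever $\eta_e\ne0$.

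(b) Let $\gamma(S)<1$, let $\bar x$ be supported in $S$, and let $\eta\ne0$ be a null vector. By subadditivity and (a),
\[
\|\bar x+\eta\|_{\varphi_p}\ge\|\bar x\|_{\varphi_p}-\|\eta_S\|_{\varphi_p}+\|\eta_{S^c}\|_{\varphi_p}>\|\bar x\|_{\varphi_p}.
\]
If $\gamma(S)\ge1$, take a circuit vector $\eta$ attaining it. Padded with zeros, $-\eta_{S^c}$ has the same measurements as $\eta_S$ and no larger penalty.

(c) The first inequality follows from (a). For the second, let $A'$ represent the contraction of $S$, so that $\nullsp(A')=\{\eta_{S^c}:\eta\in\nullsp(A)\}$. The map $Q_0:\eta_{S^c}\mapsto\eta_S$ is well defined on this space and has norm $\gamma(S)$. If $|S^c|\le1$, it extends with the same norm. Otherwise, let $\bar D$ be the average of the decoders of Theorem~\ref{thm:dec} for $A'$. Then $I-\bar DA'$ is a projection onto $\nullsp(A')$ of norm at most $1+C\log n$. Take $Q=Q_0(I-\bar DA')$.
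\end{proof}

\begin{remark}
For incidence matrices with unit weights and $p=1$, part (b) is the support criterion of \cite{ZKVRM}. The case $p=0$ shows that, over a TU dictionary, even exact $\ell_0$-minimization recovers no further supports. For a support that fails the criterion, Theorems~\ref{thm:all} and~\ref{thm:l0} still produce a nearly sparsest explanation of the measurements, although it need not be the original signal.
\end{remark}

\section{Conclusion}
We showed that total unimodularity alone makes the sparsest solution approximable, with no assumption on the signal. The factor is logarithmic in the optimal sparsity, and it is constant when a cographic minor is excluded. A single efficiently computable solution is within $O(\log n)$ of optimal for all nondecreasing concave penalties, and the same construction certifies support-dependent recovery up to a logarithmic factor.

We have not optimized the constants. The factor $\log n$ is proved optimal only for linear decoders; for general algorithms, our lower bound is conditional and rules out only constant factors. The approximation algorithms depend on Seymour's decomposition, and we do not know whether they extend to matrices with bounded subdeterminants.

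\end{document}
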